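# Exact Asymptotics of Throughput and Latency in Long Coded Line Networks with Single-block Buffers

Claude

*Autonomous unpublished manuscript*

**Abstract**—Block-based random linear network coding on finite-buffer lines has been analyzed through approximations, because the exact Markov chain grows exponentially with the number of hops. In this paper, we consider $h$ links with a common erasure probability $\varepsilon$ and relays that each hold one block of $K$ packets, in the large-field model with instant per-block acknowledgments. For fixed $K$ and $\varepsilon$ and $h\to\infty$, we show that the throughput tends to $(1-\varepsilon)/(1+\sqrt{\varepsilon/K})^2$, and we find its exact $1/h$ correction. We also prove that the steady-state block delay is asymptotically Gaussian, with explicit leading terms for its mean and variance. Away from the ends of the line, the waiting times at any fixed number of consecutive relays become independent and geometric. Nevertheless, the delay has only half the variance of a sum of $h$ such independent variables.

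## I. Introduction

A relay that codes over blocks of $K$ packets can start forwarding a block once its first packet arrives, but cannot release the memory until the whole block is acknowledged. Such a relay needs at least one block of memory. It is natural to ask what a long line delivers when every relay has exactly this minimum.

Torabkhani, Vellambi and Fekri [1] introduced this scheme for buffers of $M$ blocks, building on their work on finite-buffer lines [2]. They estimate the throughput by iterating over single-node Markov chains, and the delay by convolving the waiting times of the relays. In their eight-hop simulations with $K=5$, the gap from the min-cut opens for buffers below ten packets, that is, at $M=1$. We show that this case has exact asymptotics for every $K$.

Tandem queues with blocking have percolation representations [3], as do erasure lines without blocking [4]. For ordinary buffers of several packets, however, no formula for the limiting flow is known [5]. The solved case is $K=1$, which is the open totally asymmetric exclusion process [6], [7]. Its stationary fluctuations were found in [8], its percolation version was solved in [9], and its time-dependent scaling limit was recently constructed in [10].

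For $K\ge2$, a change of coordinates turns the coded line into last passage percolation in a strip of slope $1/K$. This is also the geometry of exclusion with rods of length $K$ [11], [12]. Our limiting throughput is a discrete-time counterpart of the known maximal current $(1+\sqrt K)^{-2}$ of that model. The exact solutions in [6]–[10] require slope one. Universal finite-size corrections have been predicted in physics [13], [14], but we know of no earlier proof of the correction or the fluctuation law at our slopes.

For identical links, single-block buffers and fixed $K$ and $\varepsilon$, we prove that the throughput of $h$ hops is

$$\mathcal C_h=\frac{1-\varepsilon}{(1+\sqrt{\varepsilon/K})^2}\left(1+\frac{3}{2h}\cdot\frac{1+\sqrt{\varepsilon K}}{K+\sqrt{\varepsilon K}}+o(1/h)\right).\tag{1}$$

Put $d=(1+\sqrt{\varepsilon K})/(1-\varepsilon)$. Waiting times far from the ends are asymptotically geometric with mean $d$ and variance $d(d-1)$, and are locally independent. The block delay is asymptotically Gaussian with center $hd$ and variance $hd(d-1)/2$. Hence a hop-by-hop convolution asymptotically overstates the variance by a factor of at least two, even if every factor in it is exact.

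Our method is to show that the rescaled strip has a limit that does not depend on $K$, using convergence to the directed landscape [15], [16]. The unknown constants can then be read off from $K=1$. A related limit on a ring is constructed in [17].

Section II gives the model. Section III derives the percolation representation and treats $K=1$. Section IV develops the tools for long lines, and Section V proves the main theorems. Section VI evaluates the formulas.

## II. Problem Statement and Network Model

We use the model of [1] with one block per buffer. The nodes are $v_0,\dots,v_h$, where $h\ge2$. Link $i$ joins $v_{i-1}$ to $v_i$, carries one transmission per epoch, and erases it independently with probability $\varepsilon\in(0,1)$. The source always has data, the destination has unlimited memory, and the relays start empty. The rules are as follows.

1. Each node sends random linear combinations of its current block. As in the Markov chains of [1], a received combination is innovative whenever the sender holds more innovative packets of that block than the receiver. This is the large-field idealization.
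2. A relay accepts a packet of a new block only after it has conveyed all $K$ packets of the previous block. Acknowledgments are instant and lossless.
3. Within an epoch, a node transmits before it receives. A packet can therefore be forwarded in the epoch after its arrival, and freed memory can be reused at once.

Let $T(n,i)$ be the epoch in which the $n$th innovative packet crosses link $i$, and let $b=\lceil n/K\rceil$ be its block. Then

$$T(n,i)=w(n,i)+\max\{T(n-1,i)+1,\;T(n,i-1)+1,\;T(K(b-1),i+1)\}.\tag{2}$$

Here $T(0,i)=0$, and terms with link index $0$ or $h+1$ are omitted. The variable $w(n,i)$ counts the erasures suffered once this transfer has become possible. These variables are independent with law $\mathrm{Geo}(\varepsilon)$, where $\mathrm{Geo}(\lambda)$ has masses $(1-\lambda)\lambda^k$, $k\ge0$.

The *throughput* is $\mathcal C_h=\lim_n n/T(n,h)$. The *block delay* is $T(Kb,h)-T(K(b-1),1)$, which runs from the first transmission of block $b$ to its decoding. We write $D_h$ for its limit in law as $b\to\infty$. The *waiting time* of packet $n$ at $v_i$ is $W_i=T(n,i+1)-T(n,i)$.

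We write $\bar x=1-x$, $N=h-1$, and

$$\tau=\frac{(\sqrt K+\sqrt\varepsilon)^2}{\bar\varepsilon},\qquad d=\frac{1+\sqrt{\varepsilon K}}{\bar\varepsilon},\qquad \sigma^2=d(d-1),\qquad \omega=\frac{1+\sqrt{\varepsilon K}}{K+\sqrt{\varepsilon K}}.$$

The $L^q$ norm is $\|\cdot\|_q$. Positive constants $c,C$ may depend on $K$, $\varepsilon$, $q$ and other fixed parameters, but never on $h$.

## III. Exact Analysis and Network States

Place the weight $w(n,i)$ at the lattice cell $(n,\,i+\lceil n/K\rceil-1)$. The weights fill the strip

$$\Sigma=\{(n,j):0\le Kj-n<Kh\}.$$

Paths take unit steps up or right. The *passage time* between two cells is the largest total weight of a path joining them.

**Lemma 1.** *The quantity $S(n,i)=T(n,i)-(n+i-1)$ is the passage time within $\Sigma$ from $(1,1)$ to the cell of $w(n,i)$.*

*Proof.* The case $n=1$ is immediate. If $n$ is not the first packet of its block, the third term of (2) is redundant, so

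$$S(n,i)=w(n,i)+\max\{S(n-1,i),\,S(n,i-1)\}.$$

If $n>1$ is the first packet of its block, the first term is redundant. Indeed, $T(n-1,i+1)\ge T(n-1,i)+1$ for $i<h$, and $T(n,h-1)\ge T(n-1,h)$. Thus

$$S(n,i)=w(n,i)+\max\{S(n-1,i+1),\,S(n,i-1)\}.$$

In both cases the maximum is over the left and lower neighbors of the cell that lie in $\Sigma$. ∎

Extend the weights independently to $\mathbb Z^2$. A path from *position* $x$ at *stage* $a$ to position $y$ at stage $b$ is a path from $(Ka+1,a+x)$ to $(Kb,b+y)$. Its position at an intermediate stage $j$ is $z$ if it leaves column $Kj$ in row $j+z$. The position drops by at most one per stage. For $x,y\in[1,N]$, the path lies in $\Sigma$ exactly when all its positions lie in $[1,N]$.

The *score* of the path is its weight minus $(b-a)(\tau-K)+(y-x)(d-1)$. Scores add under concatenation. Let $U(x,a;y,b)$ be the best score, and let $A(x,a;y,b)$ be the best score within $\Sigma$. Maximizing paths are called *geodesics*. Disjoint ranges of stages use independent weights.

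We describe the network after block $b$ by

$$H_b(y)=T(Kb,y+1)-b\tau-yd,\qquad 1\le y\le N.$$

By Lemma 1,

$$H_b(y)=\max_{1\le x\le N}\{H_a(x)+A(x,a;y,b)\}.\tag{3}$$

Call a range of stages *separable* if its matrix $A$ is a function of $x$ plus a function of $y$. After such a range, the differences $H_b(y)-H_b(1)$ no longer depend on the earlier state. Any $N$ consecutive blocks whose weights all vanish form a separable range. Hence the differences converge in total variation to a unique stationary law, which defines the *steady state*. In particular, $D_h$ exists. By the ergodic theorem, $\mathcal C_h$ exists and $K/\mathcal C_h$ is the steady-state mean time between blocks on any link.

We now treat $K=1$, using the solution of Barraquand, Corwin and Yang. The constants $3/2$ and $1/2$ below are those found in continuous time in [6] and [8].

**Lemma 2.** *Let $K=1$. Then $1/\mathcal C_h=\tau(1-\frac3{2h}+o(1/h))$. Moreover, $(D_h-hd)/\sqrt{h\sigma^2/2}$ converges to a standard Gaussian in law and with all moments.*

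*Proof.* Put $\lambda=\sqrt\varepsilon$ and take $\zeta\in(0,1)$. Consider the update

$$S'(0)=S(1)+w_0,\qquad S'(i)=\max\{S'(i-1),S(i+1)\}+w_i,\qquad S'(h+1)=S'(h)+w_{h+1}.$$

The weights are independent, with $w_i\sim\mathrm{Geo}(\varepsilon)$ for $1\le i\le h$ and $w_0,w_{h+1}\sim\mathrm{Geo}(\lambda\zeta)$. By [9, Theorem 1.3], the stationary law of $S(\cdot)-S(0)$ is that of $L_1$ in the following ensemble. The sequences $L_1,L_2$ are nondecreasing and integer valued, start at $L_1(0)=L_2(0)=0$, and have joint probability proportional to

$$\zeta^{\,2\mu+L_1(h+1)-L_2(h+1)}\,\lambda^{L_1(h+1)+L_2(h+1)},\qquad \mu=\max_{1\le j\le h+1}\{L_2(j)-L_1(j-1)\}.$$

Both $\mu$ and $\mu+L_1(h+1)-L_2(h+1)$ are nonnegative. As $\zeta\to0$, the law therefore converges in total variation to its restriction to $\mu=0$ and $L_1(h+1)=L_2(h+1)$. Call this common value $X$. The limit law is stationary for the update with $w_0=w_{h+1}=0$. That update is our recursion, with $S(n,0)=S(n-1,1)$ and $S(n,h+1)=S(n,h)$.

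The surviving pairs encode semistandard tableaux of shape $(X,X)$ with $h+1$ letters, where $L_r(j)$ counts the entries at most $j$ in row $r$. Each has weight $\varepsilon^X$. We have $D_h=h+L_1(h)=h+X$ and $1/\mathcal C_h=1+\mathbb EL_1(1)$. By the symmetry of Schur polynomials, all letters have the same expected count. This and the dimension formula give

$$\frac1{\mathcal C_h}=1+\frac{2\,\mathbb EX}{h+1},\qquad \Pr(X=k)\propto\frac{\varepsilon^k}{k+1}\binom{k+h}{k}\binom{k+h-1}{k}.\tag{4}$$

The last expression is proportional to $\frac{k+h}{k+1}\nu(k)^2$, where $\nu$ is the $h$-fold convolution of $\mathrm{Geo}(\lambda)$. The law $\nu$ has mean $h(d-1)$ and variance $h\sigma^2$. The prefactor is asymptotically constant within $O(\sqrt h)$ of this mean and is bounded above half the mean. Below half the mean it is at most $h$, and $\nu$ is exponentially small. The local limit theorem and the bound $\nu^2\le Ch^{-1/2}\nu$ now give the Gaussian limit with all moments. Squaring $\nu$ halves the variance.

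The ratio of consecutive terms in (4) gives $\mathbb E[X(X+1)]=\varepsilon\,\mathbb E[(X+h)(X+h+1)]$. With $u=\mathbb EX+\frac12$, this reads

$$\big[\lambda h-(1-\lambda)u\big]\big[\lambda h+(1+\lambda)u\big]=(1-\lambda^2)\left(\operatorname{Var}X-\tfrac14\right).$$

We know that $u\sim\lambda h/(1-\lambda)$ and $\operatorname{Var}X\sim\lambda h/(2(1-\lambda)^2)$. The first bracket therefore tends to $(1+\lambda)/4$, so

$$\mathbb EX=\frac{\lambda h}{1-\lambda}-\frac{3-\lambda}{4(1-\lambda)}+o(1).$$

Substituting in (4), with $\tau=(1+\lambda)/(1-\lambda)$, completes the proof. ∎

## IV. A Framework for Long-line Analysis: Percolation in a Strip

In this section, we show that the rescaled strip does not depend on $K$ in the limit. Scores are measured in units of $\chi$ and stages in units of $\ell$, where

$$\chi=\sigma\sqrt{N/2},\qquad \ell=\left\lceil\frac{\sqrt{\varepsilon K}\,N^2}{4\bar\varepsilon\chi}\right\rceil\asymp N^{3/2}.$$

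We use the following known results.

**(F1)** [16, Theorem 1.7 and Remark 1.10]. As $N\to\infty$, the function $\chi^{-1}U(\lfloor xN\rfloor,\lfloor s\ell\rfloor;\lfloor yN\rfloor,\lfloor t\ell\rfloor)$ converges in law to the directed landscape $\mathcal L(x,s;y,t)$, uniformly on compact subsets of $\{s<t\}$. Moving the end cells by a bounded distance does not affect this. The supremum of the absolute value on such a set is bounded in every $L^q$ for large $N$. In particular, for fixed $\kappa$ and large $n$,

$$\Big\|\max_{|x|,|y|\le\kappa n^{2/3}}|U(x,0;y,n)|\Big\|_q\le Cn^{1/3}.\tag{5}$$

**(F2)** [15]. The landscape is continuous, translation invariant in law, and superadditive under concatenation. As processes, $\mathcal L(\theta x,\theta^{3/2}s;\theta y,\theta^{3/2}t)$ and $\theta^{1/2}\mathcal L(x,s;y,t)$ have the same law. The process $\mathcal L(x,0;0,1)+x^2$ is stationary, and its Tracy–Widom marginal is unbounded above.

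**(F3)** [18], [19].

- (a) Add to a quadrant a zeroth row of $\mathrm{Geo}(\beta)$ weights and a zeroth column of $\mathrm{Geo}(\varepsilon/\beta)$ weights, all independent, with $\varepsilon<\beta<1$ and weight zero at the corner. Then the increments of the passage time from the corner along any column are i.i.d. $\mathrm{Geo}(\varepsilon/\beta)$.
- (b) If the starting cell recedes in the asymptotic direction $-(K,1)$, the increments of the unrestricted passage time along a fixed column converge almost surely. The limits do not depend on the sequence of starting cells. They are i.i.d. geometric on $\{0,1,\dots\}$ with mean $d-1$.

**(F4)** The van den Berg–Kesten inequality, in the form of [20]. The probability that an event has two witnesses using disjoint sets of independent weights is at most the square of its probability.

We also use planarity. The upper and lower envelopes of two paths across the same columns have the same total weight as the two paths. Hence envelopes of geodesics are geodesics. Also, omitting the stages from the notation,

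$$U(x;y')+U(x';y)\le U(x;y)+U(x';y')\qquad(x\le x',\ y\le y'),\tag{6}$$

and the same holds for $A$.

The next three lemmas are estimates of a familiar kind. The first uses the tilting argument of [21], and the second uses the chaining idea of [22].

**Lemma 3.** *For large $n$ and $|z|\le n/2$,*

$$\mathbb E\exp\big\{n^{-1/3}\big(U(0,0;z,n)+cz^2/n\big)\big\}\le C.$$

*Proof.* The paths cross a rectangle with $Kn$ columns and $k=n+z+1$ rows. Add a zeroth row of $\mathrm{Geo}(\alpha)$ weights and a zeroth column of $\mathrm{Geo}(\varepsilon/\beta)$ weights, where $\varepsilon<\alpha<\beta<1$. The new passage time $G$ dominates the old one. It equals the weight $G_0$ of the zeroth row plus the $k$ increments along the last column. The factor $(\beta/\alpha)^{G_0}$ tilts that row to $\mathrm{Geo}(\beta)$, so (F3a) gives

$$\mathbb E\Big(\frac\beta\alpha\Big)^G=\Big(\frac{1-\alpha}{1-\beta}\Big)^{Kn}\Big(\frac{1-\varepsilon/\beta}{1-\varepsilon/\alpha}\Big)^k=\exp\int_{\ln\alpha}^{\ln\beta}\Big(\frac{Kn\,e^s}{1-e^s}+\frac{k\varepsilon}{e^s-\varepsilon}\Big)\,\mathrm ds.$$

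The integrand has minimum $g=(\sqrt{Kn}+\sqrt{\varepsilon k})^2/\bar\varepsilon-Kn$. The minimizer lies in a fixed compact subset of $(\ln\varepsilon,0)$, near which the second derivative is $O(n)$. Centering an interval of length $n^{-1/3}$ at the minimizer gives $\mathbb E\exp\{n^{-1/3}(G-g)\}\le C$. Finally, Taylor's theorem gives $g\le n(\tau-K)+z(d-1)-cz^2/n+C$. ∎

**Lemma 4.** *Let $I$ be an integer interval, $n\ge1$ and $z>0$. For every $q$, the probability that some $U$-geodesic from stage $0$ to stage $n$, with both endpoints in $I$, has a position farther than $z$ from $I$ is at most $C(n^{2/3}/z)^q$.*

*Proof.* First take $I=\{0\}$, and consider only the stage $\lfloor n/2\rfloor$. Let $U_1,U_2$ refer to the two halves. Suppose that a geodesic has position $y\ge z$ there, where $z\le n/8$ is a positive integer. By (6),

$$U_1(0;y)+U_1(z;z)\le U_1(0;z)+U_1(z;y),$$
$$U_2(y;0)+U_2(z;z)\le U_2(z;0)+U_2(y;z).$$

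Adding gives

$$U(0;0)+U_1(z;z)+U_2(z;z)-U(z;z)\le U_1(0;z)+U_2(z;0).$$

The left side has $L^q$ norm $O(n^{1/3})$ by (5). By Lemma 3, the right side is at most $-cz^2/n$ plus a variable of norm $O(n^{1/3})$. Markov's inequality gives the claimed bound at the midpoint. The case $y\le-z$ is the same. Since always $|y|\le n$, enlarging $C$ covers all $n$ and all real $z>0$.

For the general case, bisect $[0,n]$ repeatedly. There are at most $2^k$ intervals of level $k$ with an interior stage, each of length at most $2n2^{-k}$. Put $z_k=z2^{-k/3}/5$ and $x_k=\max I+\sum_{j<k}\lfloor z_j\rfloor$, and note that $\sum z_k<z$.

If a geodesic exceeds $\max I+z$, then on some interval of some level $k$ its end positions are at most $x_k$ and its midpoint position exceeds $x_k+z_k$. Taking an upper envelope gives a geodesic from $x_k$ to $x_k$ with such a midpoint. The total probability is at most $C(n^{2/3}/z)^q\sum_k2^{k(1-q/3)}$. This suffices for $q>3$, and smaller $q$ follow. Downward deviations are treated identically. ∎

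**Lemma 5.** *Fix $\kappa\ge1$. Let $n$ be large with $n^{2/3}\le\kappa N$, and let $x,y\in[1,N]$ satisfy $|x-y|\le\kappa n^{2/3}$. Then $\|A(x,0;y,n)\|_q\le Cn^{1/3}$.*

*Proof.* Since $A\le U$, only the lower tail needs a bound.

Suppose first that $x$ and $y$ are at distance at least $n^{2/3}/\kappa$ from $\{0,N+1\}$. The weights are nonnegative, so $A\ge-Cn$. It is thus enough to bound $\Pr(A<-rn^{1/3})$ for $1\le r\le Cn^{2/3}$. Divide the straight segment between the endpoints into $k=\lceil r\rceil$ equal pieces, up to rounding, and follow a $U$-geodesic on each. By (5), the total score has norm at most $Ck^{2/3}n^{1/3}$. By Lemma 4, some piece leaves the strip with probability at most $Ck^{1-2q/3}$. Hence, for every $q$,

$$\Pr(A<-rn^{1/3})\le Cr^{-q/3}+Cr^{1-2q/3},$$

which proves this case.

In general, we move away from the walls in dyadic steps. Let $\rho_0$ be a large integer constant, $\rho_j=2^j\rho_0$ and $n_j=\lceil\rho_j^{3/2}\rceil$. Let $J$ be the largest index with $\rho_J\le cn^{2/3}$. Take $c$ so small that $\rho_J\le N/2$ and $\rho_0+\sum_{j<J}n_j\le n/4$. Let $x_j,y_j$ be the points of $[\rho_j,N+1-\rho_j]$ nearest to $x,y$.

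Travel from $x$ to $x_0$ in $\rho_0$ stages, with score at least $-C$. Then travel from $x_j$ to $x_{j+1}$ in $n_j$ stages, for $j<J$. End the path in the same way in reverse, from $y_J$ to $y$, and join $x_J$ to $y_J$ in the remaining stages. The first case applies to each dyadic piece with $\kappa=2$, and to the middle piece with a fixed larger $\kappa$. The norms sum to at most $C\sum_{j<J}\rho_j^{1/2}+Cn^{1/3}\le Cn^{1/3}$. ∎

We can now identify the limit of the strip, with endpoints on its walls.

**Lemma 6.** *Fix an integer $t\ge1$. The four variables $\chi^{-1}A(x,0;y,t\ell)$, $x,y\in\{1,N\}$, converge jointly in law and with all moments. The limit does not depend on $K$ or $\varepsilon$.*

*Proof.* Identify the positions $1,N$ with the rescaled positions $0,1$. For $k$ a power of two, let

$$F_k(x,y)=\max\sum_{j=1}^k\mathcal L\big(x_{j-1},(j-1)t/k;\;x_j,jt/k\big),$$

where $x_0=x$, $x_k=y$ and all $x_j\in[0,1]$. By superadditivity, $F_k$ decreases to a limit $F\ge-\infty$.

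By Lemma 5, the four variables are bounded in every $L^q$. Take a subsequence along which they converge to some $A_\infty$, jointly with the convergence in (F1). Cutting an $A$-geodesic into $k$ pieces gives $A_\infty\le F_k$. Hence $A_\infty\le F$ almost surely.

For the other direction, we shrink the strip. Fix a small $\delta>0$, and put $\theta=1-2\delta$, $\phi(x)=\delta+\theta x$ and $s=t(1-\theta^{3/2})/2\asymp\delta$. In rescaled coordinates, build a path from three parts:

1. An $A$-geodesic from $(x,0)$ to $(\phi(x),s)$.
2. A chain of $k$ $U$-geodesics of equal duration from $(\phi(x),s)$ to $(\phi(y),t-s)$, with junctions chosen optimally in $[\delta,1-\delta]$.
3. An $A$-geodesic from $(\phi(y),t-s)$ to $(y,t)$.

By Lemma 5, parts 1 and 3 have rescaled scores of $L^1$ norm at most $C\delta^{1/3}$ for large $N$, with $C$ independent of $\delta$. By Lemma 4 with $q=3$, part 2 leaves the strip with probability at most $C_\delta/k$. By (F1) and (F2), its rescaled score converges in law to $\theta^{1/2}F_k(x,y)$. Therefore, for every real $v$,

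$$\Pr(A_\infty\ge v-\delta^{1/6})\ge\Pr(\theta^{1/2}F>v)-C\delta^{1/6}-C_\delta/k.$$

Let $k\to\infty$ and then $\delta\to0$. Each coordinate of $A_\infty$ stochastically dominates the corresponding coordinate of $F$. Since also $A_\infty\le F$, they are equal almost surely. The law of $F$ involves neither $K$ nor $\varepsilon$. ∎

To reach the steady state, we need the network to forget its past within $O(\ell)$ blocks. Meeting of geodesics is used for the same purpose at slope one in [23].

**Lemma 7.** *There is $c>0$ such that, for all large $N$, the range of stages $[0,3\ell]$ is separable with probability at least $c$.*

*Proof.* Consider $A$-geodesics from $1$ to $1$ and from $N$ to $N$ over this range. If they share a cell, exchanging their tails gives $A(1;1)+A(N;N)\le A(1;N)+A(N;1)$. The mixed second differences of $A$ are nonnegative by (6), so they must then all vanish, and the range is separable. Let $\mu_N$ be the probability of sharing a cell.

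Put $Z_j=\chi^{-1}\max_{x,y}A(x,(j-1)\ell;y,j\ell)$, and let $(x^*,y^*)$ attain $Z_2$. By (5), Lemma 5 and independence, there is a constant $r$ such that, given the middle third, the following holds with probability at least $1/2$:

- $Z_1\le r$ and $Z_3\le r$;
- the four values $A(x,0;x^*,\ell)$ and $A(y^*,2\ell;y,3\ell)$, for $x,y\in\{1,N\}$, are at least $-r\chi$.

On this event, both geodesics score at least $(Z_2-4r)\chi$ in the middle third. Writing $f_N(R)=\Pr(Z_2\ge R)$, we obtain from (F4)

$$\tfrac12f_N(R)\le\mu_N+f_N(R-4r)^2.$$

Suppose that $\mu_N\to0$ along a subsequence, and let $f=\limsup f_N$ along it. Then $2f(R)\le(2f(R-4r))^2$. By (5), $f(R)\to0$ as $R\to\infty$. Hence $f$ decays doubly exponentially.

On the other hand, divide the middle third into $k$ equal pieces, all starting and ending at position $\lfloor N/2\rfloor$. By (F1), (F2) and Lemma 4, each piece has $A\ge k^{-1/3}\chi$ with probability at least

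$$\Pr(\mathcal L(0,0;0,1)>1)-Ck^{-2}-o(1).$$

The pieces are independent, so $f(k^{2/3})\ge c^k$ for all large $k$. This contradicts the doubly exponential decay. ∎

## V. Computation of Network Parameters

In this section, we combine these lemmas with the solution for $K=1$. All three theorems concern the line of Section II, with identical links and single-block buffers, for fixed $K\ge1$ and $\varepsilon\in(0,1)$.

**Theorem 1.** *Let $\mathcal C_\infty=K/\tau=\bar\varepsilon/(1+\sqrt{\varepsilon/K})^2$. Then $\mathcal C_h\ge\mathcal C_\infty$ for every $h\ge2$, and the expansion (1) holds as $h\to\infty$.*

*Proof.* Almost surely, $H_b(1)/b\to K/\mathcal C_h-\tau$. By (3), (5) and $A\le U$, this limit is at most zero. This proves the inequality.

Put $\gamma_N=(K/\mathcal C_h-\tau)\ell/\chi$. For integers $t\ge1$, let

$$a_N(t)=\chi^{-1}\mathbb EA(1,0;1,t\ell),\qquad z_N(t)=\chi^{-1}\mathbb E\max_{x,y}A(x,0;y,t\ell).$$

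Applying (3) over successive ranges of $t\ell$ stages, the law of large numbers gives $a_N(t)\le t\gamma_N\le z_N(t)$.

A path attaining the maximum in $z_N(t)$ can be extended to position $1$ by $\ell$ further stages at each end. The extensions use independent weights, so Lemma 5 gives $z_N(t)\le a_N(t+2)+C$, with $C$ independent of $t$. Taking $t=1$ shows that $\gamma_N$ is bounded. For $t\ge3$ we then get

$$|\gamma_N-a_N(t)/t|\le C/t.$$

By Lemma 6, $\gamma_N$ converges to a constant $\gamma$ that does not depend on $K$ or $\varepsilon$. Since $\chi/\ell\sim2\bar\varepsilon\sigma^2/(h\sqrt{\varepsilon K})=2\tau\omega/h$, we have

$$\frac K{\mathcal C_h}=\tau\Big(1+\frac{2\gamma\omega}{h}+o(1/h)\Big).$$

For $K=1$ we have $\omega=1$, so Lemma 2 gives $2\gamma=-3/2$. ∎

Theorem 1 also gives a guarantee for the general networks of [1]. Suppose that relay $v_i$ holds $M_i$ blocks and that every erasure probability is at most $\varepsilon$. Put $m=K\min_iM_i$. The last term of (2) then has packet index $K(\lceil n/K\rceil-M_i)\le m(\lceil n/m\rceil-1)$. By monotonicity of the recursion, this line is at least as fast as the single-block line with block size $m$. Its throughput is therefore at least $\bar\varepsilon/(1+\sqrt{\varepsilon/m})^2$, whatever its length.

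**Theorem 2.** *As $h\to\infty$, $(D_h-hd)/\sqrt{h\sigma^2/2}$ converges to a standard Gaussian in law and with all moments. In particular, $\mathbb ED_h=hd+o(\sqrt h)$ and $\operatorname{Var}D_h\sim hd(d-1)/2$.*

*Proof.* We work in steady state. Apply (3) over the last $\ell$ stages. The maximum of $H_b$ exceeds that of $H_{b-\ell}$ by at most the largest entry of $A$. Also, $H_b(y)\ge\max H_{b-\ell}+A(x^*,b-\ell;y,b)$, where the maximizer $x^*$ of $H_{b-\ell}$ is independent of these stages. Thus (5) and Lemma 5 give, for every $y$,

$$\big\|\max_xH_b(x)-H_b(y)\big\|_q\le C\chi.\tag{7}$$

Let $\Delta_N=(H_b(N)-H_b(1))/\chi$. If one of the last $t$ ranges of length $3\ell$ is separable, then

$$\chi\Delta_N=A(1,b-3t\ell;N,b)-A(1,b-3t\ell;1,b).$$

By Lemma 7, this fails with probability at most $(1-c)^t$. Apply Lemma 6 and let $t\to\infty$. It follows that $\Delta_N$ converges in law to a variable $\Delta$ that does not depend on $K$ or $\varepsilon$. By (7), all moments converge.

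The block delay equals $(h-2)d+\chi\Delta_N+R$, where $R=T(Kb,2)-T(K(b-1),1)$. By (2),

$$0\le R\le T(Kb,2)-T(K(b-2),2)=2\tau+H_b(1)-H_{b-2}(1).$$

The upper bound has mean $2K/\mathcal C_h\le2\tau$. A path that ends at position $1$ after two stages starts at position at most $3$, and stays within a fixed set of at most $6K$ cells. Hence (3) and (7) give $\|R\|_q\le C\chi$ for every $q$. By interpolation, $R/\chi\to0$ in every $L^q$.

Therefore $(D_h-hd)/\chi\to\Delta$ in law and with all moments. Lemma 2 identifies $\Delta$ as a standard Gaussian. ∎

The next theorem shows that the halving of the variance cannot be seen in the limit law of a fixed number of relays.

**Theorem 3.** *Fix $k\ge1$, $\eta\in(0,1/2)$, and the place of a packet within its block. Let $h\to\infty$ with $\eta\le i/h\le1-\eta$. Then the steady-state waiting times $W_{i+1},\dots,W_{i+k}$ of that packet converge in law to independent geometric variables on $\{1,2,\dots\}$ with mean $d$.*

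*Proof.* Let the packet be number $n$, in block $b$. Fix a small $\delta>0$, and put $a=b-\lfloor\delta\ell\rfloor$ and $z=\lfloor\eta N/2\rfloor$. For $i\le y\le i+k$, let $\tilde U(x;y)$ and $\tilde A(x;y)$ be the best unrestricted and restricted scores from position $x$ at stage $a$ to the cell $(n,b+y)$. We center them as for position $y$ at stage $b$. Up to a term that does not depend on $y$,

$$T(n,y+1)-yd=\max_x\{H_a(x)+\tilde A(x;y)\}.\tag{8}$$

By Lemma 4, except with probability $C\delta^2$, the geodesics from $i-z$ to $i-z$ and from $i+z$ to $i+z$ over $[a,b]$ stay within $z/2$ of their endpoints. They then lie in the strip and pass on either side of the target cells. Taking envelopes shows that $\tilde A(x;y)=\tilde U(x;y)$ for all $|x-i|\le z$.

Next, compare the terms of (8) having $|x-i|>z$ with the term $x=i$. By (7), their advantage in $H_a/\chi$ is tight, uniformly in $\delta$. By (F1) and (F2), $\tilde U(i;y)/\chi$ converges in law to $\delta^{1/3}\mathcal L(0,0;0,1)$. The largest of their own values $\tilde U(x;y)/\chi$ is bounded in the limit by

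$$\max_{\eta/3\le|x|\le1}\mathcal L(x,0;0,\delta).$$

By (F2), this is at most $-\eta^2/(9\delta)$ plus $\delta^{1/3}$ times the maximum of a stationary process over $O(\delta^{-2/3})$ unit intervals. The second term has $L^1$ norm $O(\delta^{-1/3})$, so the bound tends to $-\infty$ in probability as $\delta\to0$.

Thus, with probability tending to one as $N\to\infty$ and then $\delta\to0$, the maximum in (8) may be taken over $|x-i|\le z$ with $\tilde U$ in place of $\tilde A$. By (6), its increments in $y$ then lie between those of $\tilde U(i-z;\cdot)$ and those of $\tilde U(i+z;\cdot)$. Since $z=o(\delta\ell)$, both starting cells recede from the targets in direction $-(K,1)$. By (F3b), the two bounds have the same limit. Removing the centering gives the claim. ∎

The delay formula of [1] convolves the waiting-time laws of the first packet of a block at $v_1,\dots,v_{h-2}$, together with two end terms. Variance is lower semicontinuous under convergence in law, so Theorem 3 gives

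$$\liminf_{h\to\infty}\frac1h\sum_{i=1}^{h-2}\operatorname{Var}W_i\ \ge\ \sigma^2\ =\ 2\lim_{h\to\infty}\frac{\operatorname{Var}D_h}{h}.$$

Even with exact single-node laws, the convolution therefore has asymptotically at least twice the true variance.

## VI. Numerical Results

The table evaluates the constants in Theorems 1 and 2. The entries come from the formulas and are not simulations.

| $K$ | $\varepsilon$ | Limiting throughput $\mathcal C_\infty$ | Correction coefficient $3\omega/2$ | Delay per hop $d$ | Variance per hop $\sigma^2/2$ |
|---|---|---|---|---|---|
| 1 | 0.1 | 0.519 | 1.500 | 1.462 | 0.338 |
| 5 | 0.1 | 0.691 | 0.449 | 1.897 | 0.851 |
| 5 | 0.2 | 0.556 | 0.500 | 2.500 | 1.875 |
| 40 | 0.1 | 0.816 | 0.107 | 3.333 | 3.889 |

For large $K$, the limiting throughput falls short of the min-cut by a fraction of about $2\sqrt{\varepsilon/K}$, while the delay per hop grows only as $\sqrt K$. At $\varepsilon=0.1$, single-block relays keep 95% of the min-cut on lines of every length exactly when $K\ge149$.

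Our proofs give no rate for the error terms, so they do not measure the accuracy of the estimates of [1] on short lines. The exact asymptotics also do not extend to buffers of two or more blocks, where the blocking constraint no longer joins neighboring cells of the strip.

## References

[1] N. Torabkhani, B. N. Vellambi, and F. Fekri, "Study of throughput and latency in finite-buffer coded networks," arXiv:1012.2622, 2010.

[2] B. N. Vellambi, N. Torabkhani, and F. Fekri, "Throughput and latency in finite-buffer line networks," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[3] J. B. Martin, "Large tandem queueing networks with blocking," *Queueing Systems*, vol. 41, 2002.

[4] K.-C. Chen and I-H. Wang, "On the information velocity over a tandem of erasure channels," arXiv:2604.13588.

[5] T. Seppäläinen, "Existence of hydrodynamics for the totally asymmetric simple K-exclusion process," *Ann. Probab.*, vol. 27, 1999.

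[6] B. Derrida, M. R. Evans, V. Hakim, and V. Pasquier, "Exact solution of a 1D asymmetric exclusion model using a matrix formulation," *J. Phys. A*, vol. 26, 1993.

[7] N. Rajewsky, L. Santen, A. Schadschneider, and M. Schreckenberg, "The asymmetric exclusion process: Comparison of update procedures," *J. Stat. Phys.*, vol. 92, 1998.

[8] B. Derrida, C. Enaud, and J. L. Lebowitz, "The asymmetric exclusion process and Brownian excursions," *J. Stat. Phys.*, vol. 115, 2004.

[9] G. Barraquand, I. Corwin, and Z. Yang, "Stationary measures for integrable polymers on a strip," arXiv:2306.05983.

[10] Y. Liao, Z. Yang, and X. Zhang, "The open KPZ fixed point," arXiv:2612.51041.

[11] C. T. MacDonald, J. H. Gibbs, and A. C. Pipkin, "Kinetics of biopolymerization on nucleic acid templates," *Biopolymers*, vol. 6, 1968.

[12] G. Lakatos and T. Chou, "Totally asymmetric exclusion processes with particles of arbitrary size," *J. Phys. A*, vol. 36, 2003.

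[13] J. Krug and P. Meakin, "Universal finite-size effects in the rate of growth processes," *J. Phys. A*, vol. 23, 1990.

[14] J. Krug and L.-H. Tang, "Disorder-induced unbinding in confined geometries," *Phys. Rev. E*, vol. 50, 1994.

[15] D. Dauvergne, J. Ortmann, and B. Virág, "The directed landscape," *Acta Math.*, vol. 229, 2022.

[16] D. Dauvergne and B. Virág, "The scaling limit of the longest increasing subsequence," arXiv:2104.08210.

[17] A. Aggarwal, I. Corwin, and D. Schmid, "Periodic directed landscape," arXiv:2607.18104.

[18] N. Georgiou, F. Rassoul-Agha, and T. Seppäläinen, "Stationary cocycles and Busemann functions for the corner growth model," *Probab. Theory Relat. Fields*, vol. 169, 2017.

[19] S. Groathouse, C. Janjigian, and F. Rassoul-Agha, "Non-existence of non-trivial bi-infinite geodesics in geometric last passage percolation," arXiv:2112.00161.

[20] R. Arratia, S. Garibaldi, and A. W. Hales, "The van den Berg–Kesten–Reimer operator and inequality for infinite spaces," *Bernoulli*, vol. 24, 2018.

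[21] E. Emrah, C. Janjigian, and T. Seppäläinen, "Right-tail moderate deviations in the exponential last-passage percolation," arXiv:2004.04285.

[22] R. Basu, V. Sidoravicius, and A. Sly, "Last passage percolation with a defect line and the solution of the slow bond problem," arXiv:1408.3464.

[23] D. Schmid, "Mixing times for the TASEP in the maximal current phase," arXiv:2104.12745.
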